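# Rigid Diversity: Standpoint $\mathcal{EL}$ with Rigid Roles and Regular Role Chains Is Hyper-Ackermann-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Standpoint $\mathcal{EL}$ is a multiperspective description logic with PTime satisfiability. It remains tractable when role chain axioms are added, whereas rigid roles are known to make it coNP-hard. We determine the cost of having both.

If the chain axioms are regular, as in $\mathcal{SROIQ}$, satisfiability is decidable and complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. The complexity is governed by the *rigid depth*, the largest number of rigid roles on a dependency chain of the role axioms. For every fixed bound $d\ge2$ on this depth, the problem is $\mathbf F_{\omega^{d-1}}$-complete, hence Ackermann-complete already for $d=2$. For $d\le1$ it is elementary. The lower bounds need no ABox and only the universal standpoint. The logic becomes undecidable if regularity is dropped, or if either Self concepts or a single nominal are added.

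## 1 Introduction

Large ontologies such as SNOMED CT rely on the polynomial-time reasoning offered by the $\mathcal{EL}$ family of description logics (DLs) [Baader et al., 2005]. To let such ontologies hold diverging views side by side, Gómez Álvarez, Rudolph and Strass [2023a] introduced *Standpoint $\mathcal{EL}$*. A standpoint is interpreted as a set of *precisifications*, each an ordinary DL interpretation, and modal operators quantify over these sets. They proved that satisfiability is in PTime and asked which further features can be afforded.

Two features stand out in their discussion. *Role chains* are indispensable in medical ontologies, and were soon shown to preserve tractability, even together with Self concepts [Gómez Álvarez et al., 2023b]. *Rigid roles* express relationships on which all precisifications agree. For these, the original paper proves coNP-hardness. It gives no upper bound, but observes that undecidability results for other modal DLs do not transfer to its simple modal semantics. It is natural to want both features at once.

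**Example 1 (Screening).** Clinicians agree on anatomical parthood, but may disagree on where a tumour originates and where an organ drains to. A hospital screens a site as soon as one coherent view puts it at risk:
$$\Box_*[\mathtt{OriginatesIn}\circ\mathtt{PartOf}\circ\mathtt{DrainsTo}\sqsubseteq\mathtt{RequiresScreeningOf}].$$
Here $\mathtt{PartOf}$ and $\mathtt{RequiresScreeningOf}$ are rigid. The axiom fires only if its first and last edge hold in the *same* precisification, and its conclusion is visible in all of them. In effect, it tests two precisifications for equality. One rigid role depends on another, so the rigid depth is 2. ◇

We show that nesting such tests produces an infinite hierarchy. With regular chain axioms, rigid depth 2 makes satisfiability non-primitive recursive, and every further level raises the complexity strictly. The logic is nevertheless decidable, and our bounds match at each of these levels.

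Earlier results on rigid roles under S5-like modalities gave no indication of this. Without role chains, the closely related logic Prob-$\mathcal{EL}$ with qualitative probabilities on roles is PSpace-complete [Gutiérrez-Basulto et al., 2011], and even S5-modalised $\mathcal{ALCQI}$ is in 2ExpTime [Artale et al., 2007]. Undecidability is known for standpoint DLs that combine a rigid role with inverses, functionality and nominals [Gómez Álvarez and Rudolph, 2025]. Regular chains, for their part, cost only one exponential in $\mathcal{SROIQ}$ [Kazakov, 2008].

Our proofs draw on several known ideas. Selecting a path by marking its end in a new precisification comes from the coNP-hardness proof mentioned above. At depth 2, our encoding is essentially that of faulty counters by data words [Demri and Lazić, 2009]. Computing a fast-growing function and then its inverse to rule out faults follows Chambart and Schnoebelen [2008] and Schnoebelen [2010]. Greater depths resemble alternating automata with several registers, whose emptiness is undecidable in general. Decidability survives here because the logic cannot test for inequality, a restriction studied for data languages by Frank et al. [2023]. The well-quasi-order we use is a variant of the homomorphic image orders of Huczynska and Ruškuc [2015].

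Section 2 defines the logic and states the main theorem. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 presents the undecidable extensions, and Section 6 concludes.

## 2 Syntax, Semantics, and Normalisation

#### Syntax

We use concept, role, individual and standpoint names. The standpoint names include $*$, and some role names are designated *rigid*. Concepts are given by
$$C::=\top\mid\bot\mid A\mid C\sqcap C\mid\exists R.C\mid\Diamond_sC\mid\Box_sC.$$
A *knowledge base* (KB) $\mathcal K$ is a finite set of sharpening statements $s\preceq s'$ and axioms $\Box_s[\xi]$ or $\Diamond_s[\xi]$. Here $\xi$ is a concept inclusion $C\sqsubseteq D$, an assertion $C(a)$ or $R(a,b)$, or a *role inclusion axiom* (RIA) $R_1\circ\dots\circ R_n\sqsubseteq R$ with $n\ge1$. We omit an outer $\Box_*$.

**Definition 1 (Regularity, Rigid Depth).** Let $\prec$ be the least transitive relation such that $S\prec R$ whenever $S\neq R$ occurs on the left of an RIA of $\mathcal K$ with right-hand side $R$. Following Horrocks et al. [2006], $\mathcal K$ is *regular* if $\prec$ is irreflexive and each RIA has one of the forms
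$$W\sqsubseteq R,\qquad W\circ R\sqsubseteq R,\qquad R\circ W\sqsubseteq R,\qquad R\circ R\sqsubseteq R,$$
where $W$ is a non-empty chain not containing $R$. The *rigid depth* of a regular KB is the largest number of its rigid roles on a $\prec$-chain. ◇

#### Semantics

A *standpoint structure* $\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a set $\Pi$ of precisifications, which we call *worlds* for short. The map $\sigma$ assigns to each standpoint a non-empty subset of $\Pi$, with $\sigma(*)=\Pi$. The map $\gamma$ assigns to each world a DL interpretation over $\Delta$, and we write $X^\pi$ for $X^{\gamma(\pi)}$. Individual names and rigid roles have the same interpretation in all worlds. The $\mathcal{EL}$ constructors are interpreted as usual, and
$$(\Diamond_sC)^\pi=\textstyle\bigcup_{\rho\in\sigma(s)}C^\rho,\qquad(\Box_sC)^\pi=\bigcap_{\rho\in\sigma(s)}C^\rho.$$
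The structure satisfies $s\preceq s'$ if $\sigma(s)\subseteq\sigma(s')$. It satisfies $\Box_s[\xi]$ (respectively $\Diamond_s[\xi]$) if $\xi$ holds in every (respectively some) world of $\sigma(s)$. A KB is *satisfiable* if some structure satisfies all its members.

#### Complexity Classes

We use the fast-growing functions $F_\alpha$ and the classes $\mathbf F_\alpha=\bigcup_{p\in\mathscr F_{<\alpha}}\mathrm{DTime}(F_\alpha(p(n)))$ of Schmitz [2016], where $\mathscr F_{<\alpha}$ comprises the levels below $\alpha$ of the extended Grzegorczyk hierarchy. The classes are closed under complement. The Ackermannian class is $\mathbf F_\omega$, and the hyper-Ackermannian class is $\mathbf F_{\omega^\omega}$.

**Theorem 1.** *Satisfiability of regular KBs is*

1. *elementary for rigid depth at most 1;*
2. *$\mathbf F_{\omega^{d-1}}$-complete for rigid depth at most $d$, for each fixed $d\ge2$;*
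3. *$\mathbf F_{\omega^\omega}$-complete for unbounded rigid depth.*

*Hardness holds without assertions and with $*$ as the only standpoint.*

The *norm* $\|\xi\|$ of an ordinal $\xi<\varepsilon_0$ is the largest coefficient in its hereditary Cantor normal form. We rely on the following known results.

**Fact 2.** *Let $\alpha$ be $\omega^\omega$ or $\omega^k$ with $k\ge1$.*

(a) *Halting of deterministic Minsky machines $\mathcal M$ whose counter sum never exceeds $F_\alpha(|\mathcal M|)$ is $\mathbf F_\alpha$-complete. For $p\in\mathscr F_{<\alpha}$, computing $F_\alpha(p(n))$ and then running for a time elementary in this value stays within $\mathbf F_\alpha$* [Schmitz, 2016, §2.3.2, Lemma 4.6, Theorem 5.1].

(b) *For every primitive recursive $f$ there is $p\in\mathscr F_{<\alpha}$ such that every sequence $\omega^\alpha>\xi_0>\xi_1>\cdots$ with $\|\xi_i\|\le f(n+i)$ has length at most $F_\alpha(p(n))$* [Schmitz, 2014, Theorem 3.3; 2016, proof of Theorem 4.2].

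(c) *For $n\ge k\ge1$ there is a sequence $\omega^{\omega^k}>\xi_1>\dots>\xi_j$ with $j=F_{\omega^k}(n)-n$ and $\|\xi_i\|<n+i$* [Schmitz, 2014, §3.2, Lemma 3.1].

#### Normalisation

A KB is in *normal form* if all its assertions and RIAs are preceded by boxes, its concept assertions use only concept names, and its concept inclusions have the forms
$$A\sqcap A'\sqsubseteq B,\quad\exists R.A\sqsubseteq B,\quad A\sqsubseteq\exists R.B,\quad A\sqsubseteq\Box_sB,\quad A\sqsubseteq\Diamond_sB,$$
where $A,A',B$ are concept names, $\top$ or $\bot$. We also require that it mentions an individual and contains the tautologies $\bot\sqsubseteq\Box_*\bot$ and $\exists R.\bot\sqsubseteq\bot$ for each of its roles $R$.

**Lemma 3.** *Every KB can be transformed in polynomial time into an equisatisfiable KB in normal form, preserving regularity and rigid depth.*

*Proof.* Replace $\Diamond_s[\xi]$ by $v\preceq s$ and $\Box_v[\xi]$, with $v$ fresh. For each standpoint $s$, add $\top\sqsubseteq\Box_sI_s$ with $I_s$ fresh, and replace $\Box_s[C\sqsubseteq D]$ by $I_s\sqcap C\sqsubseteq D$. Name complex subconcepts as usual. Finally, replace $\Diamond_sA\sqsubseteq B$ by $I_s\sqcap A\sqsubseteq\Box_*B$, and replace $\Box_sA\sqsubseteq B$ by $\top\sqsubseteq\Diamond_sG$ and $G\sqcap A\sqsubseteq\Box_*B$, with $G$ fresh.

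The new axioms entail the old ones. Conversely, a model of the old axioms can be expanded as follows. Let $\sigma(v)$ consist of one witness for $\xi$. Let $I_s$ be $\Delta$ in the worlds of $\sigma(s)$ and empty elsewhere. Make $G$ true of each element in exactly one world of $\sigma(s)$, choosing one where the element is not in $A$ if possible. □

## 3 Lower Bounds

Fix $k\ge1$ and let $[k]=\{1,\dots,k\}$. We show that rigid depth $k+1$ suffices to copy words over $[k]$, up to faults that can only increase a word in a certain well-order. We then compute in the presence of such faults.

#### Faulty Word Machines

The *pieces* of $u\in[\ell]^*$ are the words $u_0,\dots,u_m\in[\ell-1]^*$ with $u=u_0\,\ell\,u_1\cdots\ell\,u_m$. We define two relations on $[\ell]^*$ by induction on $\ell$, starting from equality on $[0]^*=\{\varepsilon\}$.

- $u\trianglelefteq v$ if $u$ has fewer pieces than $v$, or equally many and $u_i\trianglelefteq v_i$ for all $i$.
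- $u\le v$ if $u$ has fewer pieces than $v$, or equally many and $(u_0,\dots,u_m)\le(v_0,\dots,v_m)$ lexicographically.

The relation $\le$ is a well-order, namely a recursive path order on words [Dershowitz, 1982]. By induction, $u\trianglelefteq v$ implies $u\le v$, reversing both words preserves $\trianglelefteq$, and $\varepsilon\trianglelefteq v$ for all $v$. On $1^*$, both relations compare lengths.

**Definition 2 (Word Machine).** A *word machine over $[k]$* has finitely many states, including distinct initial and final ones, and finitely many registers holding words over $[k]$. Its *actions* are *reads* $?(j,\ell)$ and *writes* $!(j,\ell)$, for registers $j$ and *levels* $\ell\in[k]$.

It has finitely many transitions $(q,\mathcal R,q')$, where $\mathcal R$ is a language of actions given by a finite automaton. Such a transition leads from state $q$ with contents $(u_j)_j$ to state $q'$ with contents $(v_j)_j$ if, in some word of $\mathcal R$, the reads of each register $j$ spell $u_j$ and its writes spell $v_j$.

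An *exact run* is a sequence of such steps. In a *faulty run*, each content $u$ may be replaced by any $u'\trianglerighteq u$ before each step. A run is *accepting* if it leads from the initial to the final state and has empty registers at both ends. ◇

#### Encoding Runs

Given a word machine $\mathcal W$, let $\Lambda$ consist of its actions and a separator $\#$. Let $\mathcal N$ be a finite automaton without $\varepsilon$-moves that accepts $b_1\#\cdots\#b_m$ iff $\mathcal W$ has a path of transitions from its initial to its final state, with languages $\mathcal R_1,\dots,\mathcal R_m$, such that $\mathcal R_i$ contains the *block* $b_i$ for odd $i$ and its reversal for even $i$.

The KB $\mathcal K_{\mathcal W}$ has non-rigid roles $\lambda$ and $L_{j,\ell}$, and rigid roles $E_\lambda$, $T_{j,\ell}$ and $D_{j,\ell}$, for all $\lambda\in\Lambda$, registers $j$ and $\ell\in[k]$. Its RIAs are
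$$\begin{aligned}
&\lambda\sqsubseteq E_\lambda,\qquad E_\#\sqsubseteq L_{j,\ell},\qquad T_{j,\ell'}\sqsubseteq L_{j,\ell}&&\text{for }\ell'>\ell,\\
&E_\lambda\circ L_{j,\ell}\sqsubseteq L_{j,\ell}&&\text{for actions }\lambda\notin\{!(j,\ell')\mid\ell'>\ell\},\\
&L_{j,\ell}\circ E_\lambda\sqsubseteq L_{j,\ell}&&\text{for actions }\lambda\notin\{?(j,\ell')\mid\ell'>\ell\},\\
&!(j,\ell)\circ L_{j,\ell}\circ{?(j,\ell)}\sqsubseteq T_{j,\ell},\\
&!(j,\ell)\circ L_{j,\max(\ell-1,1)}\circ{?(j,\ell)}\sqsubseteq D_{j,\ell}.
\end{aligned}$$
These are regular. A $\prec$-chain contains at most one role $E_\lambda$, some of $T_{j,k},\dots,T_{j,2}$ for a single $j$, and at most one further rigid role. The rigid depth is therefore at most $k+1$.

The following concept inclusions generate paths and mark their ends:
$$\top\sqsubseteq\Diamond_*\exists\lambda.\top\ \ \text{for writes }\lambda,\qquad\top\sqsubseteq\exists\lambda.\top\ \ \text{for all other }\lambda\in\Lambda,$$
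$$\top\sqsubseteq\Diamond_*M,\qquad M\sqsubseteq\mathit{Pre},\qquad\exists E_\lambda.\mathit{Pre}\sqsubseteq\mathit{Pre}.$$
The remaining ones run $\mathcal N$. We include $M\sqsubseteq Q_q$ for its final states $q$ and $Q_q\sqsubseteq\bot$ for its initial state. For each of its transitions $q\xrightarrow{\lambda}q'$ we include
$$\exists E_\lambda.Q_{q'}\sqcap\exists D_{j,\ell}.\mathit{Pre}\sqsubseteq Q_q\ \ \text{if }\lambda={!(j,\ell)},\qquad\exists E_\lambda.Q_{q'}\sqsubseteq Q_q\ \ \text{otherwise.}$$

To analyse this KB, consider the structure $\mathfrak T$ with $\Pi=\mathbb N$ whose domain consists of all *data words*. These are the words over $\Lambda\times\mathbb N$ in which the writes carry pairwise distinct worlds. Let $\lambda^\pi$ connect $x$ to $x(\lambda,\pi)$ whenever both are data words. Fix a surjection $z:\Pi\to\Delta$ and put $M^\pi=\{z(\pi)\}$. Interpret all other names minimally, subject to rigidity and to all axioms except $Q_q\sqsubseteq\bot$. Then $\mathfrak T$ satisfies every axiom except possibly that one.

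Every role edge of $\mathfrak T$ has the form $(x,xy)$, and its presence depends only on $y$. We may therefore speak of a factor $y$ belonging to a role.

**Lemma 4 (Copying).** *Let $w$ be a data word in which every write $!(j,\ell)$ begins a factor belonging to $D_{j,\ell}$. Fix a register $j$ and an occurrence of $\#$. Let $u$ be the word written to $j$ in the preceding block, and let $u'$ be the reversal of the word read from $j$ in the following block. Then $u\trianglelefteq u'$.*

*Proof.* Identify the positions of $u\#$ and $u'\#$ with the corresponding positions of $w$, and give $\#$ level $k+1$. Say that a position $p$ of $u$ of level $\ell$ *matches* a position $q$ if the factor of $w$ from $p$ to $q$ belongs to $T_{j,\ell}$. Such a factor contains exactly one $\#$, so $q$ lies in $u'$. We also say that $\#$ matches itself.

Let $\mathrm{up}_\ell(p)$ be the first position of level greater than $\ell$ after $p$, in $u\#$ or $u'\#$ as appropriate. Unfolding the RIAs gives two equivalences, for $p$ in $u$ of level $\ell$ and $q$ in $u'$:

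- $p$ matches $q$ iff they have the same level and world, and $\mathrm{up}_\ell(p)$ matches $\mathrm{up}_\ell(q)$;
- for $\ell\ge2$, the factor from $p$ to $q$ belongs to $D_{j,\ell}$ iff they have the same level and world, and $\mathrm{up}_{\ell-1}(p)$ matches $\mathrm{up}_{\ell-1}(q)$.

The second condition implies the first. This is immediate if $\mathrm{up}_{\ell-1}(p)$ has level greater than $\ell$, and follows by unfolding once more otherwise. As $D_{j,1}=T_{j,1}$, every position of $u$ has a match. Distinct positions of $u$ have no common match, because their worlds differ.

We prove the following by induction on $\ell=0,\dots,k$:

> If $p$ has level greater than $\ell$ and has a unique match $p'$, then the maximal factors $v,v'\in[\ell]^*$ ending just before $p$ and $p'$ satisfy $v\trianglelefteq v'$.

The case $\ell=k$, $p=\#$ is the lemma, and the case $\ell=0$ is trivial.

For $\ell\ge1$, let $p_1<\dots<p_m$ be the positions of level $\ell$ in $v$. Since $p'$ is the only match of $p$, every match of a $p_i$ lies in $v'$. Thus $v'$ has at least $m$ positions of level $\ell$. If it has more, we are done. Otherwise each $p_i$ has a unique match $q_i$, and the $q_i$ are all the positions of level $\ell$ in $v'$. For $\ell=1$ this gives $v=v'$.

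For $\ell\ge2$, put $p_{m+1}=p$ and $q_{m+1}=p'$. The $D_{j,\ell}$-factor beginning at $p_i$ must end at $q_i$. Hence $p_{i+1}$ matches $\mathrm{up}_{\ell-1}(q_i)$, so $q_{i+1}=\mathrm{up}_{\ell-1}(q_i)$. The $q_i$ thus occur in increasing order. The induction hypothesis for the pairs $p_i,q_i$ with $1\le i\le m+1$ now compares $v$ and $v'$ piece by piece. □

**Proposition 5.** *If $\mathcal W$ has an exact accepting run, then $\mathcal K_{\mathcal W}$ is unsatisfiable. If $\mathcal K_{\mathcal W}$ is unsatisfiable, then $\mathcal W$ has a faulty accepting run.*

*Proof.* An exact accepting run yields a word $\lambda_1\cdots\lambda_n$ accepted by $\mathcal N$. Its first block has no reads and its last block no writes. Around each $\#$, the reads of each register mirror its preceding writes.

Suppose that $\mathcal K_{\mathcal W}$ has a model. Choose elements $x_0,\dots,x_n$ and worlds $\pi_i$ with $(x_{i-1},x_i)\in\lambda_i^{\pi_i}$, from left to right. Read edges are available in every world, so we can give each read the world of its mirror write. By downward induction on $\ell$, the path segment from a write $!(j,\ell)$ to its mirror read is spanned by a $T_{j,\ell}$-edge. It is then also spanned by a $D_{j,\ell}$-edge. In a world where $x_n\in M$, all $x_i$ are in $\mathit{Pre}$. Following the accepting run of $\mathcal N$ backwards in this world gives $x_0\in\bot$, a contradiction.

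If $\mathcal K_{\mathcal W}$ is unsatisfiable, then $\mathfrak T$ has some $x\in Q_q^\pi$ with $q$ initial. By minimality, $z(\pi)=xw$, where $\mathcal N$ accepts the letters of $w$ and $w$ satisfies the hypothesis of Lemma 4. The last block has no writes, since every $D_{j,\ell}$-factor contains $\#$. Undo the reversal of the even blocks. By Lemma 4 and the invariance of $\trianglelefteq$ under reversal, each block reads contents $\trianglerighteq$ those written by its predecessor. The first block reads contents $\trianglerighteq\varepsilon$. This is a faulty accepting run. □

#### Computing with Faults

Let $n\ge k$, and put $\kappa=k+1$ and $\mu=2^\kappa$. For $w\in[\kappa]^*$ and $N\in\mathbb N$, define a potential in the norm-based style of Buchholz et al. [1994]:
$$\Phi(w,N)=\max\{\mu^jN\mid j\ge0,\ w>w_1>\dots>w_j,\ |w_i|\le\mu^iN\text{ for all }i\}.$$
The maximum exists by Kőnig's lemma. Clearly $\Phi$ is non-decreasing in $w$ and strictly increasing in $N$, and $\Phi(\varepsilon,N)=N$.

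For $w\ne\varepsilon$ with $|w|\le\mu N+1$, let $\mathrm{next}(w,N)=(w',\mu N)$, where $w'$ is the greatest word below $w$ of length at most $\mu N$. By monotonicity, $w'$ is an optimal choice for $w_1$, so
$$\Phi(\mathrm{next}(w,N))=\Phi(w,N).$$
Let $w_0$ consist of $n+1$ copies of the letter $\kappa$, and let $N_0=(n+1)^\kappa$.

**Lemma 6.** $\Phi(w_0,N_0)\ge F_{\omega^k}(n)$.

*Proof.* Encode $b<\omega$ by $1^b$. For $j\ge1$, encode $\xi<\omega^{\omega^j}$ by writing it in base $\omega^{\omega^{j-1}}$ without leading zeros and separating the codes of its digits by the letter $j+1$. This embeds the ordinals below $\omega^{\omega^k}$ into $([\kappa]^*,\le)$.

An ordinal of norm at most $r$ has at most $r+1$ digits, each of norm at most $r$. By induction, its code is shorter than $(r+1)^\kappa$. The sequence of Fact 2(c) therefore yields words $w_1>\dots>w_j$ with $|w_i|<(n+i)^\kappa\le\mu^iN_0$. As $w_1$ has at most $n$ letters $\kappa$, we have $w_0>w_1$. Hence $\Phi(w_0,N_0)\ge\mu^jN_0\ge n+j=F_{\omega^k}(n)$. □

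To compute $\mathrm{next}$, write a non-empty word as $w=u\,\ell^mz$. Here $\ell^mz$ is its longest non-decreasing suffix, $m\ge1$, and all letters of $z$ exceed $\ell$. For $f\ge0$ put
$$w[f]=\begin{cases}u\,(\ell-1)^f\,\ell^{m-1}z&\text{if }\ell>1,\\ u\,1^{m-1}\,b\,(b-1)^f\,z'&\text{if }\ell=1\text{ and }z=bz'\text{ for a letter }b,\\ u\,1^{m-1}&\text{if }\ell=1\text{ and }z=\varepsilon.\end{cases}$$

**Lemma 7.** *$w[f]$ is the greatest word below $w$ of length at most $|w|-1+f$.*

*Proof.* We use induction on the largest letter $h$ of $w$. Smaller words contain no letter above $h$. Note that $(h-1)^f$ is the greatest word over $[h-1]$ of length at most $f$, for $h>1$.

Suppose all pieces of $w$ are empty. Then a smaller word has fewer letters $h$. The greatest one loses exactly one $h$ and, if $h>1$, spends all $f$ spare letters on its first piece. This is $w[f]$.

Otherwise let $v$ be the last non-empty piece. The greatest smaller word keeps the number of pieces and all pieces before $v$. It must decrease $v$, so by induction it replaces $v$ by $v[f]$. This exhausts the available length unless $v$ ends in $1$. In that case the spare letters fill the next piece, if there is one, with $(h-1)^f$. The longest non-decreasing suffix of $w$ is that of $v$ followed by the trailing letters $h$, so the result is $w[f]$ in each case. □

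**Proposition 8.** *Given $n\ge k\ge1$ and a deterministic Minsky machine $\mathcal M$ whose counter sum never exceeds $F_{\omega^k}(n)$, one can construct in elementary time a word machine $\mathcal W$ over $[k]$ with the following properties. If $\mathcal M$ halts, $\mathcal W$ has an exact accepting run. If $\mathcal W$ has a faulty accepting run, $\mathcal M$ halts.*

*Proof.* The machine maintains a word $w\in[\kappa]^*$ with at most $n+1$ letters $\kappa$. It keeps the pieces of $w$ in $n+2$ registers and their number in its state. Further registers hold a *budget* $1^N$ and the counters of $\mathcal M$, in unary. Every transition requires that unary registers contain only $1$s and that unused registers are empty.

A single step can compute $\mathrm{next}$. A finite automaton reads $w$ from left to right, guesses and verifies its factorisation, and writes $w[f]$ for a guessed $f$. It reads one budget letter per $\mu$ letters of $w[f]$, thereby checking $|w[f]|=\mu N$. In the third case of the definition it only checks $|w[f]|\le\mu N$. For each budget letter read, it writes $\mu$ new ones. By Lemma 7 this computes $\mathrm{next}$. Exchanging reads with writes, and source with target states, gives the converse relation.

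The machine works in five phases.

1. Write $(w_0,N_0)$.
2. Apply $\mathrm{next}$ until $w=\varepsilon$.
3. Simulate $\mathcal M$. An increment moves a letter from the budget to a counter, a decrement moves one back, and a zero test reads an empty register. When $\mathcal M$ halts, return all letters to the budget.
4. Apply the converse of $\mathrm{next}$ any number of times.
5. Read $(w_0,N_0)$, write nothing, and enter the final state.

In an exact run, Phase 2 maintains $|w|\le N$ and ends with budget $\Phi(w_0,N_0)$. By Lemma 6 this suffices for Phase 3. If $\mathcal M$ halts, Phase 4 can retrace Phase 2, and the run accepts.

Now consider a faulty accepting run. Between Phases 1 and 5, track the value $\Phi(w,N+S)$, where $S$ is the counter sum. Transitions preserve it. A fault in a piece of $w$ cannot decrease it, because $\trianglelefteq$ implies $\le$. A fault that changes a unary register strictly increases it. Since the value is $\Phi(w_0,N_0)$ at both ends, no fault changes a unary register. Phase 3 is therefore faithful, and $\mathcal M$ halts. □

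*Proof of the lower bounds in Theorem 1.* By Propositions 5 and 8, $\mathcal M$ halts iff $\mathcal K_{\mathcal W}$ is unsatisfiable. Apply Fact 2(a). For fixed $d\ge2$, take $k=d-1$ and $n=\max(k,|\mathcal M|)$. For unbounded depth, take $k=n=|\mathcal M|+1$ and use $F_{\omega^\omega}(m)=F_{\omega^{m+1}}(m)$. □

## 4 A Worst-Case Optimal Decision Procedure

Let $\mathcal K$ be a regular KB in normal form, of rigid depth at most $d$, and put $k=\max(d-1,0)$. We give a refutation calculus and bound the height of its shortest refutations.

#### The Calculus

Define *elements* $x$ and *worlds* $\pi$ as the terms
$$x::=a\mid x\cdot(e,\pi),\qquad\pi::=\pi_s\mid\langle x,g\rangle.$$
Here $a$ and $s$ are names from $\mathcal K$, $e$ is an axiom $A\sqsubseteq\exists R.B$ of $\mathcal K$, and $g$ is an axiom $A\sqsubseteq\Diamond_sB$ of $\mathcal K$. Both $\pi_s$ and $\langle x,g\rangle$ have *sort* $s$.

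An *index* is a world or a variable, and variables also have sorts. For an index $u$, we write $u\in s$ if its sort is below $s$ in the least preorder that contains the sharpening statements and has $*$ above every standpoint.

For each role $R$ and index $u$ there are three *items*:

- $R[u]$ asks for an $R$-edge;
- $R^\circ[u]$ asks for an $R$-edge that is asserted or existentially generated;
- $R'[u]$ asks for an optional extension of an $R$-edge to the right.

If $R$ is rigid, the items $R[u]$ and $R'[u]$ carry no index, and the $u$ in this notation is ignored. For a chain $W=S_1\circ\dots\circ S_n$, let $W[v]=S_1[v]\cdots S_n[v]$.

In the following *productions*, $v$ is $u$ if $R$ is non-rigid, and a fresh variable of any sort if $R$ is rigid:
$$\begin{aligned}
R[u]&\to R^\circ[v]\,R'[u],\qquad R'[u]\to\varepsilon,\\
R[u]&\to W[v]\,R'[u]&&\text{if }\Box_s[W\sqsubseteq R]\in\mathcal K,\ v\in s,\\
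R[u]&\to W[v]\,R[u]&&\text{if }\Box_s[W\circ R\sqsubseteq R]\in\mathcal K,\ v\in s,\\
R'[u]&\to W[v]\,R'[u]&&\text{if }\Box_s[R\circ W\sqsubseteq R]\in\mathcal K,\ v\in s,\\
R'[u]&\to R[u]&&\text{if }\Box_s[R\circ R\sqsubseteq R]\in\mathcal K,\ v\in s.
\end{aligned}$$

A *thread* is a word of items followed by $A[\pi]$, where the world $\pi$ is its *focus*. We identify threads that differ by a sort-preserving renaming of variables. A *claim* has the form $x:t$, for an element $x$ and a thread $t$. Figure 1 gives the rules for deriving claims. The *height* of a derivation is the number of claims on its longest branch.

| Rule | Conclusion | Premises | Condition |
|---|---|---|---|
| $\mathbf R_\top$ | $x:\top[\pi]$ | none | |
| $\mathbf R_a$ | $a:A[\pi]$ | none | $\Box_s[A(a)]$, $\pi\in s$ |
| $\mathbf R_{\rm new}$ | $x\cdot(e,\pi):B[\pi]$ | none | $e=(A\sqsubseteq\exists R.B)$ |
| $\mathbf R_\sqcap$ | $x:B[\pi]$ | $x:A[\pi]$ and $x:A'[\pi]$ | $A\sqcap A'\sqsubseteq B$ |
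| $\mathbf R_\exists$ | $x:B[\pi]$ | $x:R[\pi]\,A[\pi]$ | $\exists R.A\sqsubseteq B$ |
| $\mathbf R_\Box$ | $x:B[\pi]$ | $x:A[\pi']$ | $A\sqsubseteq\Box_sB$, $\pi\in s$ |
| $\mathbf R_\Diamond$ | $x:B[\langle x,g\rangle]$ | $x:A[\pi']$ | $g=(A\sqsubseteq\Diamond_sB)$ |
| $\mathbf R_\to$ | $x:X\,t$ | $x:w\,t$ | $X\to w$ is a production |
| $\mathbf R_r$ | $a:R^\circ[u]\,t$ | $b:t$ | $\Box_s[R(a,b)]$, $u\in s$ |
| $\mathbf R_{\rm edge}$ | $x:R^\circ[u]\,t$ | $x:A[\pi]$ and $x\cdot(e,\pi):t\{u\mapsto\pi\}$ | $e=(A\sqsubseteq\exists R.B)$; $u$ is $\pi$ or a variable of the sort of $\pi$ |

*Figure 1: The rules. Axioms in conditions belong to $\mathcal K$. The two premises of $\mathbf R_{\rm edge}$ are called its licence and its continuation.*

**Lemma 9.** *$\mathcal K$ is unsatisfiable iff $a:\bot[\pi]$ is derivable for some individual $a$ and world $\pi$.*

*Proof.* ($\Leftarrow$) Suppose $\mathcal K$ has a model. Map terms into it by a recursively defined function $h$ that respects individuals and sends worlds of sort $s$ into $\sigma(s)$. For $e=(A\sqsubseteq\exists R.B)$, let $h(x\cdot(e,\pi))$ witness $\exists R.B$ for $h(x)$ in $h(\pi)$, provided $h(x)\in A^{h(\pi)}$. For $g=(A\sqsubseteq\Diamond_sB)$, let $h(\langle x,g\rangle)$ witness $\Diamond_sB$ for $h(x)$, provided $h(x)$ is in $A$ in some world. All other choices are arbitrary.

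Call an element *good* if it is an individual, or is $x\cdot(e,\pi)$ with $x$ good and $h(x)\in A^{h(\pi)}$. Interpret $R[u]$ and $R^\circ[u]$ by the extension of $R$ in the world denoted by $u$. Interpret $R'[u]$ by the largest relation $Z$ with $R\circ Z\subseteq R$ in that world. Call $x:t$ *true* if, for some values of the variables in their respective standpoints, a path from $h(x)$ along the items of $t$ ends in an instance of its final concept in its focus. Rule induction shows that derivable claims about good elements are true. So $a:\bot[\pi]$ is not derivable.

($\Rightarrow$) Suppose no such claim is derivable. Form a structure from all elements and worlds, treating $\bot$ as a concept name for now. Put $\sigma(s)=\{\pi\mid\pi\in s\}$ and $A^\pi=\{x\mid x:A[\pi]\text{ is derivable}\}$. Let the roles be the least relations that are closed under the RIAs and rigidity, satisfy the role assertions, and have $(x,x\cdot(e,\pi))\in R^\pi$ whenever $e=(A\sqsubseteq\exists R.B)$ and $x\in A^\pi$. Only the axioms $\exists R.A\sqsubseteq B$ need checking.

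Rule induction gives a *lifting* property: if $x:t\theta$ is derivable, where $\theta$ replaces variables by worlds of the same sort, then so is $x:t$. We show, for all variable-free threads $t$:
$$\text{if }(x,y)\in R^\pi\text{ and }y:R'[\pi]\,t\text{ is derivable, then so is }x:R[\pi]\,t.\tag{1}$$
Because $R'[\pi]\to\varepsilon$, statement (1) also lets us pass from $y:t$ to $x:R[\pi]\,t$.

We use induction on the generation of $(x,y)\in R^\pi$. For an asserted or generated edge, use $\mathbf R_r$ or $\mathbf R_{\rm edge}$ and the first production. A rigidity step does not change the statement. For the RIAs, the induction hypothesis lets us prepend $W[\pi]$ along a $W$-path, and lifting turns this into $W[v]$ when $R$ is rigid.

- For $W\sqsubseteq R$, prepend $W$ to $R'[\pi]\,t$.
- For $W\circ R\sqsubseteq R$, apply the hypothesis to the $R$-edge and then prepend $W$.
- For $R\circ W\sqsubseteq R$, prepend $W$ to obtain $R'[\pi]\,t$ at the end of the $R$-edge, and then apply the hypothesis.
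- For $R\circ R\sqsubseteq R$, apply the hypothesis twice, with $R'[\pi]\to R[\pi]$ in between.

By (1) and $\mathbf R_\exists$, all axioms hold. Finally, restrict the domain to the elements that are not in $\bot$ in any world. They include the individuals. By the tautologies in the normal form, they are closed under role successors. The restriction is thus a model of $\mathcal K$. □

Call a thread *legal* if it can be reached from some $A[\pi]$ by passing from conclusions to premises.

**Lemma 10.** *Legal threads have length polynomial in $|\mathcal K|$ and at most $d$ indices besides their focus. If $\mathbf R_{\rm edge}$ has a legal conclusion, its continuation contains at most $k$ worlds besides its focus and $\pi$.*

*Proof.* By induction, a legal thread is $R[\rho]\,A[\rho]$ or has the form $w_m\cdots w_1A[\rho]$. Here $w_i$ is a non-empty suffix of the right-hand side of a production for a role $R_i$, possibly with its variable instantiated, and $R_m\prec\dots\prec R_1$. Indeed, expanding the last item of $w_m$ replaces or removes $w_m$, and expanding any other item opens a production for a smaller role. This bounds the length.

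All indexed items of $w_i$ have the same index $v_i$. With $v_0=\rho$, we have $v_i=v_{i-1}$ unless $R_i$ is rigid. So there are at most $d$ indices besides $\rho$. The index $u$ in $\mathbf R_{\rm edge}$ is $v_m$, which is the index of the last rigid $R_i$ if there is one. In the continuation, this index is $\pi$. □

#### Goals

An element $y=x\cdot(e,\pi)$ is *anonymous*, and $\pi$ is its *birth world*. The *cone* of $y$ consists of $y$ and all elements obtained from it by appending pairs. A world is *below* $y$ if it is $\langle z,g\rangle$ with $z$ in this cone, and *foreign* to $y$ otherwise. The birth world is foreign to $y$, being a proper subterm of it. Worlds foreign to $y$ are foreign to its whole cone.

**Lemma 11 (Transfer).** *Let $y=x\cdot(e,\pi)$ and $\tilde y=\tilde x\cdot(e,\tilde\pi)$. Let $h$ be a sort-preserving partial map from worlds foreign to $y$ to worlds, with $h(\pi)=\tilde\pi$. Then $h$ has a sort-preserving extension to all worlds such that every derivation of a claim $y:t$ yields one of $\tilde y:h(t)$ of the same height.*

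*Proof.* Let $h$ fix the remaining foreign worlds, and put $h(y)=\tilde y$. For $z$ in the cone of $y$, define recursively $h(z\cdot(e',\rho))=h(z)\cdot(e',h(\rho))$ and $h(\langle z,g\rangle)=\langle h(z),g\rangle$. A derivation of $y:t$ contains only claims about this cone, and $h$ maps its rule instances to rule instances. □

Several threads may have to be derived for one and the same unknown focus. We represent this focus by a sorted placeholder $\bullet$, which does not count as a world.

**Definition 3 (Goal).** A *goal* $(x,G)$ consists of an element and a finite non-empty set of legal threads, and is of one of two kinds.

- In a *closed* goal, $x$ is anonymous, and $G$ is a single thread without $\bullet$ whose worlds are foreign to $x$.
- In an *open* goal, all threads have focus $\bullet$. If $x$ is an individual, then $G=\{A[\bullet]\}$ for some $A$. If $x$ is anonymous, all worlds in $G$ are foreign to $x$, and each thread has at most $k$ worlds besides the birth world of $x$.

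The *height* of the goal is the least $n$ such that, for some world $\rho$ of the sort of $\bullet$, all claims $x:t\{\bullet\mapsto\rho\}$ with $t\in G$ have derivations of height at most $n$. We call such a $\rho$ *optimal*. For closed goals, $\rho$ is omitted. ◇

**Lemma 12 (Descent).** *There is a number $C$, exponential in $|\mathcal K|$, with the following property. For every goal $(x,G)$ of finite height $n>C$, there is a goal of height $n'$ with $n-C\le n'<n$ whose threads contain at most two worlds not in $G$.*

*Proof.* Fix an optimal $\rho$, and derivations in which every subderivation has minimal height for its conclusion. Let $V$ consist of $\rho$ and the worlds in $G$. Going from the roots towards the leaves, cut the derivations at the first premises of the following kinds, and associate *subgoals* with them.

(a) A premise $z:A[\pi]$ of $\mathbf R_\Box$ or $\mathbf R_\Diamond$, or a licence $z:A[\pi]$ with $\pi\notin V$. Its subgoal is $(z,\{A[\bullet]\})$, where $\bullet$ has the sort of $\pi$.

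(b) A licence $x:A[\pi]$ with $\pi\in V\setminus\{\rho\}$. Its subgoal is the closed goal $(x,\{A[\pi]\})$.

(c) A continuation $y:t$ all of whose worlds are foreign to $y$. Its subgoal is the closed goal $(y,\{t\})$.

(d) Any other continuation $y:t$. These are treated together below.

Call the part before the cuts the *top*. Its claims concern $x$, or individuals if $x$ is one. Their threads contain only worlds of the thread at their root. If the goal is open, they all have focus $\rho$, since the only licences not cut are those for $\rho$. By minimality, no claim repeats on a branch. Lemma 10 therefore bounds the height of the top by a number $C$ exponential in $|\mathcal K|$.

In case (d), the worlds of $G$ and the birth world of $y$ are foreign to $y$. So the goal is open, $\rho$ is below $y$, and $\rho$ neither occurs in $G$ nor is the birth world of $y$. Distinct elements reached by continuations from the top have disjoint cones. Hence all premises of kind (d) concern the same element $y$. With $\rho$ replaced by $\bullet$, they form a single subgoal $(y,G_y)$, which is an open goal by Lemma 10.

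Every subgoal is solved by proper subderivations, so its height is less than $n$. Its threads contain only worlds of $V$ and possibly a birth world. Let $n'$ be the largest height of a subgoal, or $0$ if there is none. It remains to show $n\le n'+C$, which we do by reassembling the derivations.

For each application of $\mathbf R_{\rm edge}$ in the top, leading to an element $z\cdot(e,\pi)$, we choose a replacement $\tilde\pi$ for $\pi$. If $\pi\notin V$, let $\tilde\pi$ be a fixed optimal world for the subgoal of its licence. If $\pi\in V\setminus\{\rho\}$, let $\tilde\pi=\pi$. For $\pi=\rho$ we use a world $\tilde\rho$, defined as follows.

If case (d) does not occur, let $\tilde\rho=\rho$. Otherwise let $y=z\cdot(e,\pi)$ be the element of case (d). As $\pi\ne\rho$, the world $\tilde\pi$ is already defined. Apply Lemma 11 to optimal derivations for $(y,G_y)$, with target $z\cdot(e,\tilde\pi)$ and the map that sends $\pi$ to $\tilde\pi$ and fixes the other foreign worlds. Let $\tilde\rho$ be the image of the optimal world.

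Now replace $\rho$ by $\tilde\rho$ in all threads of the top, and use $\tilde\pi$ for $\pi$ in each application of $\mathbf R_{\rm edge}$. The rule conditions depend only on the sort of $\rho$, except in $\mathbf R_{\rm new}$ and $\mathbf R_\Diamond$. Those two rules cannot occur in the top when $\rho$ is below $y$, and otherwise $\tilde\rho=\rho$. So all rule applications remain valid.

The new premises at the cuts have derivations of height at most $n'$. For kinds (a) and (b), use optimal derivations of the subgoals. For kind (c), apply Lemma 11 with $\pi\mapsto\tilde\pi$ and, if $\rho$ occurs in the premise, $\rho\mapsto\tilde\rho$. For kind (d), use the derivations that defined $\tilde\rho$. Thus $(x,G)$ has height at most $n'+C$. □

#### Termination

A *fact* is an atom with pairwise distinct arguments, which we call *points*. For finite sets of facts over a finite signature $\tau$, write $\mathfrak A\lesssim\mathfrak B$ if $\mathfrak A\subseteq h(\mathfrak B)$ for some map $h$ on points, not necessarily injective. A sequence $\mathfrak A_0,\mathfrak A_1,\dots$ is *bad* if there are no $i<j$ with $\mathfrak A_i\lesssim\mathfrak A_j$.

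**Lemma 13.** *Let $\tau$ have arity at most $k$. A bad sequence over $\tau$ in which $\mathfrak A_i$ has at most $2i$ points has length at most*

- *$2^{|\tau|}$ if $k=0$;*
- *$F_{\omega^k}(p_k(|\tau|))$ if $k\ge1$, for some $p_k\in\mathscr F_{<\omega^k}$;*
- *$F_{\omega^\omega}(p(|\tau|+k))$, for some $p\in\mathscr F_{<\omega^\omega}$ independent of $k$.*

*Proof.* The case $k=0$ is clear, as bad sequences have no repetitions. Let $k\ge1$, let $\tau$ have $c$ symbols of arity $k$, and put $\beta(k,c)=\omega^{k-1}\cdot2^c$. By lexicographic induction on $(k,c)$, we assign to each finite bad sequence $\mathbf b$ a rank $o_\tau(\mathbf b)<\omega^{\beta(k,c)}$ that strictly decreases when $\mathbf b$ is extended.

If $c=0$ and $k=1$, take $2^{|\tau|}$ minus the length of $\mathbf b$. If $c=0$ and $k>1$, use the ranks for $k-1$, noting that $\beta(k-1,c')<\beta(k,0)$ for all $c'$.

If $c>0$, fix a symbol $P$ of arity $k$. Call a member of $\mathbf b$ a *peak* if it has at least $(k+1)m$ pairwise disjoint $P$-facts, where $m$ is the largest number of facts in an earlier peak ($m=0$ if there is none). We extract two bad sequences from $\mathbf b$.

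First, let $\mathbf b'$ be the sequence of peaks with their $P$-facts deleted. Suppose that $h$ witnesses $\lesssim$ between an earlier and a later member of $\mathbf b'$. Only $km$ points of the later peak are needed for this, and they meet at most $km$ of its disjoint $P$-facts. At least $m$ of these facts remain, and we can redefine $h$ on their points to cover all $P$-facts of the earlier peak. This contradicts the badness of $\mathbf b$. So $\mathbf b'$ is bad.

Second, consider the members after the last peak, and let $m$ be the largest number of facts in any peak. In each such member, the points of a maximal disjoint family of $P$-facts meet every $P$-fact. There are at most $r=k(k+1)m$ such points, and we label them injectively with numbers from $[r]$. In every fact, remove the labelled arguments and record their positions and labels in the predicate symbol.

This gives a sequence $\mathbf b''$ over a signature $\tau''$ that depends only on $\tau$, $P$ and $r$. It has at most $|\tau|(r+1)^k$ symbols. Only $c-1$ of them have arity $k$, because every $P$-fact loses an argument. A witness for $\lesssim$ in $\mathbf b''$ extends to one in $\mathbf b$ by respecting the labels. So $\mathbf b''$ is bad.

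With $\beta=\beta(k,c-1)$, put
$$o_\tau(\mathbf b)=\omega^\beta\cdot o_{\tau\setminus\{P\}}(\mathbf b')+o_{\tau''}(\mathbf b'')<\omega^{\beta\cdot2}=\omega^{\beta(k,c)}.$$
Appending a peak decreases the first summand, while the second stays below $\omega^\beta$. Appending any other member leaves $\mathbf b'$ and $\tau''$ unchanged and decreases the second summand.

To bound norms, let $n$ bound $k$, $|\tau|$ and the number of points in each member of $\mathbf b$. One recursion step adds at most $2^c+k$ to the norm and replaces $n$ by an elementary function of $n$. After at most $n$ steps the arity drops, which happens at most $k$ times. Two nested iterations of an elementary function thus give a primitive recursive $f$, independent of $k$, with $\|o_\tau(\mathbf b)\|\le f(n)$.

The ranks of the prefixes of the given sequence therefore descend below $\omega^{\omega^k}$, and the $i$-th has norm at most $f(|\tau|+k+2i)$. Fact 2(b) gives the remaining two bounds. □

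*Proof of the upper bounds in Theorem 1.* We encode goals as sets of facts.

- A goal at an individual becomes one nullary fact naming it.
- A closed goal at $x\cdot(e,\pi)$ becomes one nullary fact. It records $e$, the sort of $\pi$, and the thread up to sort-preserving renaming of worlds, with the occurrences of $\pi$ marked.
- An open goal at $x\cdot(e,\pi)$ gets a nullary fact recording $e$ and the sorts of $\pi$ and $\bullet$. For each thread, it also gets a fact whose arguments list the distinct worlds of the thread other than $\pi$. The predicate symbol records the sorts of these worlds and the thread itself, with these worlds replaced by their argument positions and with $\pi$ marked.

By Lemma 10, the signature has exponential size, and its arity is at most $k$.

Suppose the encodings of two goals satisfy $\mathfrak A\subseteq h(\mathfrak B)$. Then the height of the first goal is at most that of the second. For goals at individuals this is trivial, and for closed goals it follows from Lemma 11. For the other open goals, restrict $h$ to the points of the facts that it maps into $\mathfrak A$. There it preserves sorts. Extend it by sending birth world to birth world, and apply Lemma 11.

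If $\mathcal K$ is unsatisfiable, some goal $(a,\{\bot[\bullet]\})$ has finite height $n$, by Lemma 9. Iterating Lemma 12 gives a sequence of at least $n/C$ goals of strictly decreasing heights. Their encodings therefore form a bad sequence, whose $i$-th member has at most $2i$ points. So $n\le H$, where $H$ is $C$ times the applicable bound of Lemma 13.

The existence of a refutation of height at most $H$ is decidable in time elementary in $H+|\mathcal K|$. Enumerate the trees of rule applications of that height, with unknowns for elements and sorted unknowns for worlds, and solve the resulting term equations by unification. For $d\le1$, the bound $H$ is itself elementary. In the other cases, Fact 2(a) gives membership in $\mathbf F_{\omega^{d-1}}$ and $\mathbf F_{\omega^\omega}$, respectively. □

## 5 Undecidable Extensions

We finally consider three further features of the $\mathcal{EL}$ family: unrestricted RIAs, Self concepts with $(\exists R.\mathsf{Self})^\pi=\{x\mid(x,x)\in R^\pi\}$, and nominals with $\{o\}^\pi=\{o^\pi\}$. The reduction adapts an argument used for conjunctive queries over $\mathcal{EL}$ with role chains [Rosati, 2007; Krötzsch et al., 2007].

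**Theorem 14.** *With rigid roles, satisfiability is undecidable for each of the following:*

1. *KBs that need not be regular;*
2. *regular KBs of rigid depth at most 2 with Self concepts;*
3. *regular KBs of rigid depth at most 1 with a single nominal.*

*Proof.* It is undecidable whether two context-free grammars over $\Sigma$, with start symbols $S_1,S_2$ and disjoint nonterminals, generate a common non-empty word. By the mirror image of Greibach normal form, we may assume that every production has the form $p=(U\to X_1\cdots X_na)$, with nonterminals $X_i$, $n\ge0$ and $a\in\Sigma$.

Make each nonterminal a rigid role, and take the axioms
$$\top\sqsubseteq\Diamond_*M,\qquad\exists S_1.M\sqcap\exists S_2.M\sqsubseteq\bot.$$
For all letters $a$ and productions $p$, add the following, where $Y$, $Z$ and $Z_p$ are non-rigid.

*Case 1.* With $a$ rigid: $\top\sqsubseteq\exists a.\top$ and $X_1\circ\dots\circ X_n\circ a\sqsubseteq U$.

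*Case 2.* With $a$ rigid: $\top\sqsubseteq\exists a.\top$, $a\sqsubseteq Y$, $Y\circ Y\sqsubseteq Y$, and
$$M\sqsubseteq\exists Z.\mathsf{Self},\qquad\exists X_1.\cdots\exists X_n.\exists a.M\sqsubseteq\exists Z_p.\mathsf{Self},\qquad Z_p\circ Y\circ Z\sqsubseteq U.$$

*Case 3.* With $a$ non-rigid:
$$\{o\}\sqsubseteq\exists a.\top,\qquad\exists X_1.\cdots\exists X_n.M\sqsubseteq\exists Z_p.\{o\},\qquad Z_p\circ a\sqsubseteq U.$$

Suppose both grammars generate $a_1\cdots a_m$ and the KB has a model. Choose $x_0,\pi_0,\dots,x_m,\pi_m$ successively, with $x_j\in M^{\pi_j}$. In Cases 1 and 2, let $x_j$ be an $a_j$-successor of $x_{j-1}$. In Case 3, let it be an $a_j$-successor of $o$ in $\pi_{j-1}$.

By induction on derivations, $U\Rightarrow^*a_{i+1}\cdots a_j$ implies $(x_i,x_j)\in U$. Indeed, if $p$ is the first production, the hypothesis gives an $X_1\cdots X_n$-path from $x_i$ to $x_{j-1}$. The axioms for $p$ then yield the $U$-edge, in world $\pi_j$ for Cases 1 and 2, and in $\pi_{j-1}$ for Case 3. Hence $x_0\in\bot^{\pi_m}$, a contradiction.

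If there is no common word, let $\Delta=\Pi=\Sigma^*$, $M^z=\{z\}$ and $U=\{(x,xw)\mid U\Rightarrow^*w\}$. In Cases 1 and 2, let $a=\{(x,xa)\mid x\in\Sigma^*\}$. In Case 2, also let $Y$ be the proper prefix relation, $Z^z=\{(z,z)\}$ and $Z_p^z=\{(x,x)\mid(x,z)\in U\}$. In Case 3, let $o=\varepsilon$, $a^z=\{(o,za)\}$ and $Z_p^z=\{(x,o)\mid(x,za)\in U\}$. In each case all axioms hold. □

## 6 Conclusion and Future Work

Regular role chains and rigid roles together take Standpoint $\mathcal{EL}$ from polynomial time to hyper-Ackermannian complexity, with exact bounds at every rigid depth from 2 onwards. No extension of the logic that admits regular chains of rigid depth 2 can have a primitive recursive decision procedure. Moreover, each of the two features that were first proposed as harmless additions, arbitrary chains and Self, makes this combination undecidable.

Two questions remain open. We have only shown that rigid depth 1 is elementary, and its exact complexity matters for ontologies in which rigid roles do not depend on one another. Also, our lower bounds use a number of rigid role names that grows with the input. It would be interesting to know the exact complexity for each fixed number of rigid roles.
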